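# A SHORT CONVERGENCE PROOF OF THE PATH FOLLOWING ALGORITHM FOR STATIONARY POINT PROBLEMS ON POINTED POLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary point of $f:\Omega\to R^n$ is a point $x\in\Omega$ with $(x'-x)^tf(x)\ge0$ for all $x'\in\Omega$. For a pointed polyhedral cone $\Omega$, Dai and Yamamoto constructed a path issuing from a given $w\in\Omega$ and an algorithm which traces it when $f(x)=Qx+c$. We give a short, self-contained proof of their convergence theorems under their regular value assumption. The cells containing a given point form an interval in the face lattice of one pyramid, and this replaces the theory of subdivided manifolds. We also show that when $Q$ is copositive plus on $\Omega$ and $Qw$ is interior to the dual cone, the termination in a ray which their theorem allows never occurs. It is enough that the latter condition hold at some point of $\Omega$, not necessarily at $w$.

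## 1. Introduction

Let $\Omega=\{x\in R^n\mid A^tx\le0\}$ and $\Omega^+=\{y\mid y^tx\ge0\text{ for all }x\in\Omega\}$. As in [4], we assume that $\Omega$ is pointed, that is, $\operatorname{int}\Omega^+\neq\emptyset$. The stationary point problem reads:

(1.1) given $f:\Omega\to R^n$, find $x\in\Omega$ such that $f(x)\in\Omega^+$ and $x^tf(x)=0$.

This is equivalent to the inequality in the abstract, as one sees by taking $x'=0$, $x'=2x$ and $x'\in x+\Omega$. When $\Omega$ is the nonnegative orthant and $f(x)=Qx+c$, it is the linear complementarity problem, which Lemke [11] solves whenever it is feasible and $Q$ is copositive plus. Gowda and Seidman [7] extended the existence statement to polyhedral cones. Cao and Ferris [1] gave a pivoting method for polyhedra, which rests on Robinson's normal manifold [13], Eaves' theory of piecewise linear paths [5] and an analysis of the terminal ray; see also Kim, Huber and Ferris [9].

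Building on Yamamoto [14], Dai and Yamamoto [4] introduced a path which starts at a chosen point $w\in\Omega$. Under a regular value assumption they proved the following.

(1.2) If $f$ is $C^1$ and satisfies a separation condition, in particular if $f$ is strongly copositive with respect to $w$, the path leads to a stationary point ([4], Theorems 6.4 and 6.7).

(1.3) If $f(x)=Qx+c$, $Q$ is copositive plus on $\Omega$ and $Qw\in\operatorname{int}\Omega^+$, their algorithm is finite, and it either finds a stationary point or ends in a ray which shows that there is none ([4], Theorem 7.11).

Their proof constructs two subdivided manifolds, pairs them by the theory of Kojima and Yamamoto [10], computes the boundary of the result and applies a general path theorem. It then treats two kinds of rays with Farkas' lemma, and refers to [14] for seven lemmas on the steps of the algorithm. Extensions to unbounded polyhedra were given by Dai, van der Laan, Talman and Yamamoto [2] and by Dai and Talman [3].

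The purpose of this paper is to prove (1.2) and (1.3), for the same path and the same algorithm, from two observations.

First, the cells containing a point correspond to the faces of a pyramid lying between two faces $\Psi\subset\Phi$, and regularity forces $\dim\Phi-\dim\Psi\le1$. So the path cannot branch, and no subdivision has to be constructed or verified.

Second, under the hypothesis of (1.3) there are no rays at all. A computation of a few lines, involving neither $c$ nor the starting point, shows this and removes the need for a certificate of infeasibility.

The cells and the algorithm are those of [4], and Lemma 4.3 below is its Lemma 6.3 with a shorter proof. The passage from cell to cell is Lemke's classical argument [11]. The computation in Lemma 4.5 is a conical form of a known fact about copositive plus matrices on the orthant; see Mangasarian [12] and the regular matrices of Karamardian [8]. We use no result of these papers, only elementary facts on polyhedra, the inverse function theorem and the classification of compact 1-manifolds.

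Section 2 collects these tools and Section 3 describes the cells. Section 4 proves (1.2) and excludes rays. Section 5 treats the algorithm and proves the stronger form of (1.3).

## 2. Faces of the Truncated Cone and a Local Lemma

Fix $h\in\operatorname{int}\Omega^+$. Then
$$P=\{x\in\Omega\mid h^tx\le1\}$$
is a pyramid with apex $0$. We count $\emptyset$ as a face of $P$ of dimension $-1$. For a face $E$ let $F(E)$ be the cone generated by $E$, with $F(\emptyset)=\{0\}$. Let $T(E)=[0,1]$ if $0\in E$, and $T(E)=\{0\}$ otherwise.

For $y\in R^n$ let $\Phi(y)$ be the face of $P$ on which $y^tx$ is maximal. The normal cone of a nonempty face $E$ is $N(E)=\{y\mid E\subset\Phi(y)\}$. The following facts on pyramids and normal cones are standard (see [15]).

(2.1) The map $E\mapsto(F(E),T(E))$ is an order isomorphism from the faces of $P$ onto the pairs consisting of a face of $\Omega$ and one of $\{0\}$, $[0,1]$. Moreover $\dim F(E)+\dim T(E)=\dim E+1$.

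(2.2) $N(E)$ is generated by the outer normals of the constraints of $P$ binding on $E$, and has dimension $n-\dim E$. Its smallest face containing a point $y\in N(E)$ is $N(\Phi(y))$.

We also use the following (see Gale [6]).

(2.3) A compact connected 1-manifold with nonempty boundary is an arc, that is, it is homeomorphic to $[0,1]$.

Let $g$ be an $R^n$-valued $C^1$-function defined near a polyhedron $C$. We call $0$ a *regular value* of $g$ on $C$ if, for each face $D$ of $C$ and each zero of $g$ in $D$, the derivative of $g$ maps the direction space of $D$ onto $R^n$.

**Lemma 2.1.** Let $\dim C=n+1$, let $0$ be a regular value of $g$ on $C$, and let $\zeta\in g^{-1}(0)\cap C$. Then $\zeta$ is relatively interior either to $C$ or to a facet $W$ of $C$. Near $\zeta$, the set $g^{-1}(0)\cap C$ is in the first case an open arc, and in the second a half-open arc which ends at $\zeta$ and meets $W$ only there.

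Proof: A face containing a zero has dimension at least $n$. The first case is the implicit function theorem. In the second, let $\ell$ be an affine function which is zero on $W$ and positive on $C\setminus W$. Then $(g,\ell):\operatorname{aff}C\to R^{n+1}$ has an invertible derivative at $\zeta$, and near $\zeta$ our set is the inverse image of $\{0\}\times[0,\varepsilon)$. □

## 3. The Primal-Dual Cells

Fix a starting point $w\in\Omega$. Call a face $E$ of $P$ *admissible* unless both $0\in E$ and $w\in F(E)$. Faces of an admissible face are admissible. For admissible $E$ put
$$X(E)=\{z+(1-s)w\mid z\in F(E),\ s\in T(E)\}.$$
The *cells* are the sets $C(E)=X(E)\times N(E)$ with $E$ nonempty and admissible, and $|M|$ is their union.

Write $F^*$ for the normal cone of $\Omega$ at a face $F$, and $\langle h\rangle$ for the ray through $h$. By (2.1) and (2.2) the cells are
$$([0,w]+F)\times F^*\quad(w\notin F),\qquad(w+F)\times(F^*+\langle h\rangle)\quad(F\ne\{0\}).$$
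These are the cells of [4]. (For $w=0$ that paper also lists $\{0\}\times\{0\}^*$, which contains a point $(x,-f(x))$ only if $w$ is already stationary.)

**Lemma 3.1.** In a representation $x=z+(1-s)w$ with $z\in F(E)$, $s\in T(E)$ and $E$ admissible, the pair $(z,s)$ depends only on $x$.

Proof: We show that $1-s=\max\{\theta\le1\mid x-\theta w\in\Omega\}$. The value $1-s$ is feasible, and it is clearly maximal if $s=0$. If $s>0$, then $0\in E$ and so $w\notin F(E)$. A larger feasible $\theta$ would give $z=(z-\varepsilon w)+\varepsilon w$ with $\varepsilon>0$ and both terms in $\Omega$. This would put $w$ in the face $F(E)$. □

Thus $X(E)$ is an affine copy of $F(E)\times T(E)$, and every cell has dimension $n+1$. For $(x,y)\in|M|$ let $\Psi(x)$ be the smallest face of $P$ with $z\in F(\Psi(x))$ and $s\in T(\Psi(x))$. It is empty exactly when $x=w$. We abbreviate $\Psi(x)$ and $\Phi(y)$ to $\Psi$ and $\Phi$. For nonempty admissible $E$, the definitions give

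(3.1) $\quad(x,y)\in C(E)$ if and only if $\Psi\subset E\subset\Phi$.

By (2.1) and (2.2), the smallest face of such a cell containing $(x,y)$ is

(3.2) $\quad X(\Psi)\times N(\Phi)$, of dimension $n+1-(\dim\Phi-\dim\Psi)$, if $s<1$;

(3.3) $\quad F(\Psi)\times N(\Phi)$, of dimension $n-(\dim\Phi-\dim\Psi)$, if $s=1$.

**Lemma 3.2.** The point $w$ is stationary if and only if $\Phi(-f(w))$ is not admissible. If $(x,y)\in|M|$ and $y=-f(x)$, then $x$ is stationary if and only if $s=1$ or $\Phi$ is not admissible.

Proof: We have $-y\in\Omega^+$ exactly when $0\in\Phi(y)$, and then $F(\Phi(y))=\{x'\in\Omega\mid y^tx'=0\}$. So by (1.1), a point $x\in\Omega$ with $y=-f(x)$ is stationary if and only if $0\in\Phi(y)$ and $x\in F(\Phi(y))$. This proves the first assertion.

For the second, $z$ lies in the face $F(\Phi)$ of $\Omega$. Hence $x=z+(1-s)w$ lies in that face if and only if $s=1$ or $w\in F(\Phi)$. Finally, $s=1$ implies $0\in\Phi$. □

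## 4. Basic System and Convergence Conditions

Let $f$ be a $C^1$-function, put $g(x,y)=y+f(x)$, and consider the closed set
$$Z=\{(x,y)\in|M|\mid g(x,y)=0\}.$$
The *regular value assumption* of [4] is that $0$ is a regular value of $g$ on every cell.

If $w$ is stationary there is nothing to find, so in this section we suppose that it is not. By Lemma 3.2 the point $\zeta^0=(w,-f(w))$ then lies in the cell $C(\Phi(-f(w)))$. Let $S$ be the connected component of $Z$ containing $\zeta^0$.

**Lemma 4.1.** Under the regular value assumption, $Z$ is a 1-manifold whose boundary consists of $\zeta^0$ and the points $(x,y)\in Z$ with $x$ stationary. Consequently, if $S$ is bounded, it is an arc from $\zeta^0$ to a point whose $x$-part is stationary.

Proof: Let $\zeta=(x,y)\in Z$. The cells are closed and finite in number, so only those containing $\zeta$ matter near $\zeta$. By Lemma 2.1 the dimension in (3.2) or (3.3) is at least $n$. This leaves three cases, in each of which (3.1) lists the cells and Lemma 2.1 describes $Z$.

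(a) $\Psi=\Phi$ and $s<1$. The point lies in one cell, in its relative interior. Near $\zeta$, $Z$ is an open arc.

(b) $\Psi=\Phi$ and $s=1$. The point lies in one cell, on a facet. Near $\zeta$, $Z$ is a half-open arc ending at $\zeta$.

(c) $\Psi$ is a facet of $\Phi$ and $s<1$. The cells containing $\zeta$ are $C(\Psi)$, unless $\Psi$ is empty, and $C(\Phi)$, unless $\Phi$ is not admissible. Each has $W=X(\Psi)\times N(\Phi)$ as a facet and contributes a half-open arc ending at $\zeta$. If both cells are present, their intersection is $W$, so the two pieces meet only at $\zeta$ and form an open arc.

Hence $Z$ is a 1-manifold, and $\zeta$ is a boundary point exactly when $\Psi=\emptyset$, $s=1$, or $\Phi$ is not admissible. The first condition means $\zeta=\zeta^0$. By Lemma 3.2 one of the other two holds exactly when $x$ is stationary. The last assertion follows from (2.3), since $S$ is closed. □

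It remains to bound $S$. The first sufficient condition is that of [4].

**Condition 4.2.** There is a set $U\subset\Omega\setminus\{w\}$ which meets every unbounded connected subset of $\Omega$ containing $w$, and on which $(x-w)^tf(x)>0$.

**Lemma 4.3.** Every $(x,y)\in Z$ satisfies $(x-w)^tf(x)\le0$.

Proof: We have $-(x-w)^tf(x)=z^ty-s\,w^ty$. The maximum of $y$ over $P$ is nonnegative, because $0\in P$, and it is attained on $\Phi$. Since $z\in F(\Phi)$, we get $z^ty\ge0$. If $s>0$, then $0\in\Phi$, so $w^ty\le0$. □

**Theorem 4.4.** Let $f$ be a $C^1$-function and let the regular value assumption hold. Suppose that Condition 4.2 holds, or that $f$ is strongly copositive with respect to $w$, that is, for some $\alpha>0$
$$(x-w)^t(f(x)-f(w))\ge\alpha\|x-w\|^2\quad\text{for all }x\in\Omega.$$
Then $S$ is an arc from $(w,-f(w))$ to a point whose $x$-part is stationary.

Proof: Let $S_x$ be the projection of $S$ on the $x$-space. It is connected and contains $w$. Under Condition 4.2 it misses $U$ by Lemma 4.3, and is therefore bounded. Under strong copositivity Lemma 4.3 gives $\alpha\|x-w\|^2\le\|x-w\|\,\|f(w)\|$ on $S_x$, so $S_x$ is again bounded. Since $y=-f(x)$ on $S$, the set $S$ is bounded, and Lemma 4.1 applies. □

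This proves (1.2). From now on $f(x)=Qx+c$. The matrix $Q$ is *copositive plus* on $\Omega$ if every $x\in\Omega$ satisfies $x^tQx\ge0$, with equality only if $(Q+Q^t)x=0$.

**Lemma 4.5.** If $Q$ is copositive plus on $\Omega$ and $Q\bar w\in\operatorname{int}\Omega^+$ for some $\bar w\in\Omega$, then $Z$ is bounded.

Proof: Otherwise some polyhedron $Z\cap C(E)$ has a recession direction $(u,-Qu)$ with $0\ne u\in F(E)$ and $-Qu\in N(E)$. Scale it so that $u\in E$. Then $u$ minimizes $x^tQu$ over $P$, so
$$x^tQu\ \ge\ u^tQu\ \ge\ 0\qquad\text{for all }x\in P.$$
Thus $Qu\in\Omega^+$. Taking $x=0$ gives $u^tQu=0$, whence $Q^tu=-Qu$. Now
$$0<u^tQ\bar w=-\bar w^tQu\le0,$$
a contradiction. □

## 5. The Algorithm

Write the constraints of $P$ as $(a^i)^tx\le b_i$, $1\le i\le m+1$, where $a^1,\dots,a^m$ are the columns of $A$, $a^{m+1}=h$ and $b=(0,\dots,0,1)^t$. Let $V(E)$ be the vertex set of a face $E$, and $I(E)$ the set of constraints binding on it. Then $Z\cap C(E)$ is the set of $(x,y)$ given by the linear system

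$$\begin{aligned}&x=\sum_{u\in V(E)}\lambda_uu+\lambda_ww,\qquad y=\sum_{i\in I(E)}\mu_ia^i,\qquad y+Qx+c=0,\\&\lambda_0+\lambda_w=1,\qquad\lambda\ge0,\quad\mu\ge0,\qquad\lambda_0=0\ \text{ if }0\notin E,\end{aligned}\tag{5.1}$$

in which $\lambda_0=s$. The algorithm of [4] crosses each cell by solving a linear program over (5.1). In geometric terms it runs as follows.

**Step 0.** If $w$ is stationary, stop. Otherwise put $E=\Phi(-f(w))$ and $W=\{w\}\times N(E)$.

**Step 1.** Take an affine function $\ell(x,y)$ which is zero on the facet $W$ of $C(E)$ and positive on $C(E)\setminus W$. Maximize $\ell$ subject to (5.1). If it is unbounded, stop with a ray. Otherwise let $(x,y)$ be optimal.

**Step 2.** If $x$ is stationary, stop. Otherwise replace $E$ by the other one of the two faces $\Psi(x)$, $\Phi(y)$, put $W=X(\Psi(x))\times N(\Phi(y))$, and go to Step 1.

**Lemma 5.1.** Suppose that $w$ is not stationary, the regular value assumption holds and $Z$ is bounded. Then the steps are well defined, and the algorithm traces $S$ to a stationary point, using each cell at most once.

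Proof: By Lemma 4.1, $S$ is an arc starting at $\zeta^0$. This point falls under case (c) with $\Psi=\emptyset$, so the first $W$ is a facet of $C(E)$ containing $\zeta^0$.

A nonempty set $Z\cap C(E)$ is compact and convex. By Lemma 2.1 it is a segment of positive length which meets the relative boundary of $C(E)$ exactly in its two end-points. If one end-point lies in $W$, then $\ell$ is zero there and positive on the rest of the segment, so Step 1 returns the other end-point.

Unless that point is the far end of $S$, it falls under case (c) with both cells present. Step 2 then selects the other cell, whose segment continues $S$. The algorithm therefore advances along the arc and never repeats a segment. There are finitely many cells, so it reaches the far end. □

The program in [4] carries out these steps with index sets, and we now verify its rules. It uses basic optimal solutions and assumes that (5.1) is *nondegenerate*: after $x$ and $y$ are eliminated, the columns of the positive variables of every solution span $R^{n+1}$. This implies the regular value assumption, since small changes of the positive variables which preserve $\lambda_0+\lambda_w=1$ keep $(x,y)$ in its smallest face.

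Let $V_+=\{u\in V(E)\mid\lambda_u>0\}$ and $I_+=\{i\mid\mu_i>0\}$. Put $d(0)=-w$ and $d(u)=u$ for the other vertices, so that $x=w+\sum_u\lambda_ud(u)$. The rules are as follows.

(5.2) Start with an optimal $\mu$ of $\min\{\mu_{m+1}\mid\sum\mu_ia^i=-f(w),\ \mu\ge0\}$ and an optimal vertex $v$ of the dual program. In the first cell, $C(\{v\})$, maximize $\lambda_v$.

(5.3) Stop, at the start or later, if $\lambda_w=0$ or $I_+\subset\{i\le m\mid(a^i)^tw=0\}$.

(5.4) If $|V_+|=\dim E+1$, choose $k\in I(E)$ with $a^k$ independent of $\{a^i\mid i\in I_+\}$. Choose a vertex $v$ at which $I_+$ is binding and $k$ is not. Pass to the index set $I(E)\cap I(\{v\})$ and minimize $p^tx$, where $p^td(u)=0$ for $u\in V_+$ and $p^td(v)<0$.

(5.5) Otherwise pass to the index set $I'=\bigcap_{u\in V_+}I(\{u\})$ and choose $k\in I'\setminus I(E)$. Minimize $q^ty$, where $q^ta^i=0$ for $i\in I_+$ and $q^ta^k<0$.

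(In (5.5) the intersection is over $V_+$, as in Lemma 7.8 of [4]; line 15 of the printed program omits the subscript.)

**Lemma 5.2.** If (5.1) is nondegenerate for every cell and $Z$ is bounded, the rules (5.2)–(5.5) carry out Steps 0–2.

Proof: For any solution of (5.1), $\Psi$ is the smallest face containing $V_+$, and $\Phi$ is the face on which $I_+$ is binding. The dual program in (5.2) maximizes $-f(w)^tx$ over $P$, so by complementary slackness the same description of $\Phi$ holds at the start. Hence (5.3) is the test of Lemma 3.2. If the test fails at the start, then $\Phi(-f(w))$ is a vertex by case (c), and $\lambda_v$ is a valid choice of $\ell$.

Suppose that the test fails after Step 1. By the proof of Lemma 5.1 we are in case (c) with both cells present, and $\lambda_w>0$. Since the solution is basic and nondegenerate, the vectors $Qd(u)$ $(u\in V_+)$ and $a^i$ $(i\in I_+)$ form a basis of $R^n$. Since $\dim X(\Psi)+\dim N(\Phi)=n$, these $d(u)$ and $a^i$ are bases of the direction spaces of $X(\Psi)$ and $N(\Phi)$, respectively. In particular $|V_+|=\dim\Psi+1$, so (5.4) applies when $E=\Psi$ and (5.5) when $E=\Phi$.

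Let $E=\Psi$. An index $k$ as in (5.4) exists because $\dim N(\Psi)>\dim N(\Phi)$, and it is not in $I(\Phi)$. So $v$ exists and lies in $\Phi\setminus\Psi$. As $\Psi$ is a facet of $\Phi$, the new index set is $I(\Phi)$. The point $w+d(v)$ lies in $X(\Phi)$ but off its facet $X(\Psi)$. Hence $p$ exists, and $-p^t(x-w)$ is a valid $\ell$.

Let $E=\Phi$. Then $I'=I(\Psi)$ properly contains $I(\Phi)$, and $a^k$ lies in $N(\Psi)$ but off its facet $N(\Phi)$. Hence $q$ exists, and $-q^ty$ is a valid $\ell$. □

**Theorem 5.3.** Let $\Omega$ be a pointed polyhedral cone and $f(x)=Qx+c$. Suppose that $Q$ is copositive plus on $\Omega$ and $Q\bar w\in\operatorname{int}\Omega^+$ for some $\bar w\in\Omega$. From every starting point $w\in\Omega$ for which the regular value assumption holds, Steps 0–2 find a stationary point in finitely many iterations and never end in a ray. If (5.1) is nondegenerate for every cell, so does the program (5.2)–(5.5).

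Proof: If $w$ is stationary, the algorithm stops at once. Otherwise $Z$ is bounded by Lemma 4.5, and Lemmas 5.1 and 5.2 apply. □

Taking $\bar w=w$ gives (1.3), with its second alternative excluded.

## 6. Remark

The disappearance of the second alternative has a simple explanation. If $Q\bar w\in\operatorname{int}\Omega^+$, then $Q(\tau\bar w)+c\in\Omega^+$ for large $\tau$. The problem is therefore feasible for every $c$, and a certificate of infeasibility cannot exist.

Section 8 of [4] asks for convergence independent of the starting point. By Theorem 5.3, once the hypothesis of (1.3) holds at one point, the unmodified algorithm converges from every starting point satisfying the regularity assumptions. We claim no priority for convergence from an arbitrary point as such, which is also the subject of [2] and [3].

The existence of $\bar w$ cannot simply be dropped. Take $\Omega=R^2_+$, $h=(1,1)^t$, $f(x)=(x_2+1,\,1-x_1)^t$ and $w=(2,0)^t$. The matrix is skew-symmetric, hence copositive plus, and the origin is stationary. Yet the path leaves $w$ along the half line $\{(2,\tau)^t\mid\tau\ge0\}$ and stays on it.
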